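# On the Distributed Complexity of PageRank Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandurangan, Robinson, and Scquizzato showed that approximating the whole PageRank vector of an $n$-vertex graph on $k$ machines takes $\tilde\Theta(n/k^2)$ rounds. Their lower bound comes from the size of the output. We ask what remains when the output is small: one machine is given $q$ vertices, chosen independently of the partition, and must report their PageRank values. Graphs are simple and unweighted, the reset probability and the relative error $\delta$ are constants, and links have polylogarithmic bandwidth.

Our main finding is that a random vertex partition of an undirected graph gives away most of the answer before any message is sent.

- *Queries.* On undirected graphs under a random partition, a query takes $\tilde\Theta(q/k)$ rounds. In particular, one value takes polylogarithmically many rounds, even with two machines.
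- *No communication.* In the same setting, every machine can estimate every value $\pi(t)$ from its own input, with error at most $\delta\pi(t)+\Lambda/n$, where $\Lambda=2^{O(\log^2(k\log n))}$. For $\log n\le k\le 2^{c\sqrt{\log n}}$, with $c>0$ a small constant, the best possible $\Lambda$ is $k^{\Theta(\log k)}$.
- *Both assumptions matter.* A query takes $\tilde\Theta(\sqrt{nq}/k)$ rounds on directed graphs when machines know only out-edges. For $q\le n/k^2$, it takes equally long on undirected graphs under a worst-case balanced partition.

Thus, for a single PageRank value and two machines, random and worst-case partitions are exponentially separated.

## 1 Introduction

In the $k$-machine model [8], the vertices of a large graph are spread at random over $k$ machines, and the cost of a computation is its number of communication rounds. Pandurangan, Robinson, and Scquizzato [11] proved a General Lower Bound Theorem for this model. It has two premises: a machine knows little about the solution at the start, and some machine outputs a large part of it. For PageRank the theorem gives $\tilde\Omega(n/k^2)$ rounds, which they matched with an algorithm.

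Each premise suggests a question. How hard is PageRank if only a few values are wanted? And how much of the PageRank vector does a machine in fact know at the start? The hard instance of [11] hides constant-factor changes in values of order $1/n$, so it says nothing about the vertices of high rank.

We answer both questions. On undirected graphs, each machine's input determines all sufficiently large values almost exactly, and all other values roughly. The rough knowledge is enough to steer random walks, so that computing $q$ values costs about as much as delivering them.

### 1.1 The Model

There are machines $M_1,\dots,M_k$, with $2\le k\le n$. Every pair is joined by a link carrying $B$ bits per synchronous round, and local computation is free. Upper bounds assume $B\ge\log n$, and statements in $\tilde\Theta$ notation assume that $B$ is also polylogarithmic. As in [11], $\tilde O$ hides polylogarithmic factors and additive terms.

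The input is a simple unweighted graph on $V=[n]$ in which every vertex has an out-neighbor. Each vertex has a *home machine*, and this assignment is public. Under the *random vertex partition* (RVP), homes are independent and uniform. A partition is *balanced* if every machine has $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ vertices. In an undirected graph, the home of a vertex knows its neighbors. In a directed graph it knows the out-neighbors, which is the convention of [11]. We also consider the variant in which it knows the in-neighbors too.

Fix a reset probability $\epsilon\in(0,1)$ and an accuracy $\delta\in(0,1/2]$. Hidden constants may depend on both. Let $\pi$ be the PageRank vector, and let $R=n\pi$.

A *query of size $q$* is a list of distinct targets $t_1,\dots,t_q$ given to $M_1$. That machine must output every $R(t_i)$ to within a factor $1\pm\delta$. The graph and the query are fixed before a random partition is drawn. Our algorithms succeed with high probability (w.h.p.). Our lower bounds hold for success probability $2/3$, even if all machines know the query.

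### 1.2 Our Results

**1. Queries.** We prove the following round complexities.

| Graphs | Partition | Rounds | Theorems |
|---|---|---|---|
| undirected | random | $\tilde\Theta(q/k)$ | 2(a), 4 |
| undirected | worst-case balanced | $\tilde\Theta(\sqrt{nq}/k)$, for $q\le n/k^2$ | 2(b), 6 |
| directed, out-edges known | random | $\tilde\Theta(\sqrt{nq}/k)$ | 1(a), 6 |
| directed, in-edges also known | random | $\tilde\Omega(\sqrt{nq}/k^2)$ and $\tilde O(\sqrt{nq}/k)$ | 1(b), 6 |

The algorithm in the first row is our main result. With $k=2$ and $q=1$ it exchanges polylogarithmically many bits, while each of the other rows requires $\Omega(\sqrt n)$ bits. The last row shows that the gain comes from the symmetry of the graph, and not just from knowing an edge at both ends.

**2. Estimation without communication.** On undirected graphs under RVP, every machine can compute in zero rounds a vector $\hat R$ such that w.h.p.

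$$|\hat R(t)-R(t)|\le\delta R(t)+\Lambda\qquad\text{for all }t\in V,\tag{1}$$

where $\Lambda=2^{O(\log^2(k\log n))}$ (Theorem 5). The average of $R$ is $1$. So for $k=2^{o(\sqrt{\log n})}$, every machine starts out knowing, to small relative error, all PageRank values above a threshold that is $n^{o(1)}$ times the average. The quasi-polynomial dependence on $k$ is necessary (Theorem 3).

### 1.3 Overview of Techniques

**Lower Bounds.** The $\sqrt{nq}$ bounds are reductions from set disjointness. For directed graphs, we split each input bit into random shares along a short chain, so that a random partition rarely exposes it. For the zero-round bound, we use chains of logarithmic length that a single machine cannot follow from end to end.

**Upper Bounds.** In an undirected graph, a machine sees a random sample of the neighborhood of *every* vertex, including those it does not host. Also, if one unit of mass is placed on each vertex and then diffuses, no edge ever carries more than one unit in a step. Hence the mass entering a vertex is a sum of bounded terms, and the sample estimates it up to a small relative error and an additive error of $\tilde O(k)$.

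We absorb the additive error by adding $\tilde O(k)$ units at every vertex in every step. This defines a function, the *guide*, that depends only on the graph. All machines can compute it accurately without communicating. Walks from the target that are biased by the guide give an unbiased estimator whose range is only $\tilde O(k)$ times its mean. Each machine therefore needs to run only polylogarithmically many walks per target.

For zero-round estimation we replace the transition matrix by a random matrix that one machine can write down. Its noise is uncorrelated across edges leaving high-degree vertices. Low-degree vertices inflate the variance by a factor $\tilde O(k)$ per step, but they can be ignored after $O(\log(k\log n))$ steps.

### 1.4 Related Work

The closest work is [11], which improved the $\tilde O(n/k)$ bound of [8] for the whole vector. We know of no earlier study of PageRank queries in this model. In the algorithm of [11], a machine that receives tokens from a heavy vertex must know which of its own vertices that vertex points to. On directed graphs this requires knowledge of in-edges. Theorem 1(a) with $q=n$ shows that the requirement cannot be dropped.

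Estimating one value is well understood in the sequential probe model. On undirected graphs with $m$ edges, the worst-case cost is $\Theta(\sqrt m)$ probes (Wang [13]). Bertram and Jensen [2] obtain $\Theta(\sqrt n)$ with stronger probes, and show that this is optimal for them. So paying one message per probe cannot give our bound for two machines. Borgs et al. [3] find the vertices with $R(t)\ge\Lambda$ by an adaptive crawl with $\tilde O(n/\Lambda)$ probes. In contrast, Theorem 5 uses a single non-adaptive sample of adjacency lists.

Random input partitions in communication complexity were studied by Chakrabarti, Cormode, and McGregor [4]. Kallaugher, Kapralov, and Price [6] separate undirected from directed graphs in random-order streams. They estimate the PageRank of a set to small additive error, and they use a fresh part of the input for each step of a walk, as we do.

We borrow several tools.

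- The bound $R(t)\le d(t)$ is known [5, 6].
- Backward walks from the target are used in [13]. Biasing them is classical importance sampling.
- The signed edge weights in Section 3.2 are adapted from the edge-counting estimator of Klusowski and Wu [9].
- Theorem 6 is a distributed implementation of the known bidirectional method [1, 10, 14].

### 1.5 Preliminaries

Let $d(u)$ be the out-degree of $u$, let $\Gamma(u)$ be its set of out-neighbors, and let $P$ be the transition matrix of the random walk. Put $\alpha=1-\epsilon$ and define row vectors $x_\ell=\mathbf 1P^\ell$. Then

$$R=\epsilon\sum_{\ell\ge0}\alpha^\ell x_\ell=\epsilon\mathbf 1+\alpha RP.\tag{2}$$

In particular $R(t)\ge\epsilon$, and $R(t)$ depends only on the component of $t$. Let $L=\lceil 2\ln n/\epsilon\rceil$. The terms with $\ell>L$ contribute at most $1/n=o(R(t))$ to $R(t)$.

**Lemma 1.** *In an undirected graph, the column vectors $y_\ell(u)=x_\ell(u)/d(u)$ satisfy $y_\ell=P^\ell y_0$. Hence $x_\ell(t)$ and $R(t)$ are at most $d(t)/d_{\min}$, where $d_{\min}$ is the minimum degree in the component of $t$.*

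*Proof.* We have $x_{\ell+1}(u)=\sum_{w\in\Gamma(u)}y_\ell(w)$, so $y_{\ell+1}=Py_\ell$. Thus $y_\ell(t)$ is an average of values $y_0(w)=1/d(w)$. ∎

We use the following Chernoff bound. If $Z$ is a sum of independent variables in $[0,a]$ and $\mathbb EZ\le\mu$, then for $0<\gamma\le1$,

$$\Pr[|Z-\mathbb EZ|>\gamma\mu]\le2e^{-\gamma^2\mu/(3a)}.\tag{3}$$

In particular, $Z=O(\mathbb EZ+a\log n)$ w.h.p.

We also use the disjointness bound [7, 12]. There is a constant $c_0>0$ such that deciding whether $X,Y\in\{0,1\}^m$ have a common $1$ takes $c_0m$ bits of communication, with public coins and error $2/5$.

A *word* has $O(\log n)$ bits. The next lemma is standard.

**Lemma 2.**

*(a) If every machine sends and receives at most $z$ words, they can be delivered in $O(z/k+\log n)$ rounds w.h.p.*

*(b) Any $z$ words, wherever they are held, can be made known to all machines in $O(z/k+1)$ rounds.*

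*(c) If every machine holds a vector of $z$ words, all machines can learn the sum of these vectors in $O(z/k+1)$ rounds.*

*Proof.* For (a), send each word through an independent random intermediate machine and apply (3) to each link. For (b), the machines announce how many words they hold and deal them out cyclically. Each machine then sends its share to everyone. For (c), coordinate $i$ is summed by the machine with index $i$ modulo $k$, which announces the result. ∎

## 2 Lower Bounds

In the constructions for queries we may assume that $q\le n/C$, for a constant $C$ of our choice. A larger query is obtained by adding arbitrary targets, and this changes the claimed bounds only by a constant factor.

### 2.1 A Lower Bound for Directed Graphs

**Theorem 1.** *On directed graphs under RVP, a query of size $q$ requires*

*(a) $\Omega(\sqrt{nq}/(kB))$ rounds if only out-edges are known;*

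*(b) $\Omega(\sqrt{nq}/(k^2B))$ rounds if in-edges are also known.*

*Both bounds hold even if each value may be output by any machine.*

The idea is to divide a large mass among $m=\Theta(\sqrt{nq})$ routes. Route $e$ leads to a target exactly when $X_e=Y_e=1$.

**The Lower Bound Graph.** Let $\lambda$ be an even constant such that $\rho=(80/81)^{\lambda/2}\le c_0/80$. Let $C$ be large in terms of $\lambda$ and $\epsilon$. Put $s=\lfloor\sqrt{n/(Cq)}\rfloor$ and $m=qs$, and assign $s$ of the $m$ coordinates to each target.

A *chain* with *shares* $\sigma_1,\dots,\sigma_\lambda\in\{0,1\}$ has vertices $(j,c)$ for $0\le j\le\lambda$ and $c\in\{0,1\}$. Its edges are $(j-1,c)\to(j,c\oplus\sigma_j)$. Each coordinate $e$ has two chains, one owned by Alice and one by Bob. Alice's chain has an additional share $\sigma_0$. The shares are uniformly random, subject to having parity $X_e$ on Alice's chain and parity $Y_e$ on Bob's.

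There are also a vertex $u^*$, a vertex $f_i$ for each target $t_i$, and a directed cycle of $s+1$ *sinks*. For each coordinate $e$, assigned to $t_i$, we add edges

- from $u^*$ to vertex $(0,\sigma_0)$ of Alice's chain;
- from $(\lambda,1)$ of Alice's chain to $(0,0)$ of Bob's chain;
- from $(\lambda,1)$ of Bob's chain to $f_i$;
- from $(\lambda,0)$ of each chain to a sink.

Each $f_i$ points to $t_i$ and to $s-1$ sinks, and each $t_i$ points to a sink. All remaining vertices, of which there are at least $n/2$, point to $u^*$.

**Lemma 3.** *If $X$ and $Y$ are disjoint, then $R(t_i)\le4\lambda+6$ for all $i$. Otherwise $R(t_i)>3(4\lambda+6)$ for some $i$.*

*Proof.* A walk that leaves $u^*$ along route $e$ reaches $f_i$ exactly when $X_e=Y_e=1$. So in the disjoint case, a walk that visits $t_i$ starts at $t_i$, at $f_i$, or at one of $4(\lambda+1)s$ chain vertices. It visits $t_i$ at most once, and it moves from $f_i$ to $t_i$ with probability $1/s$. Hence

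$$R(t_i)\le\sum_\ell x_\ell(t_i)\le1+\frac{1+4(\lambda+1)s}{s}\le4\lambda+6.$$

If $X_e=Y_e=1$, each of at least $n/2$ vertices reaches $t_i$ in $2\lambda+5$ steps with probability at least $1/(ms)\ge C/n$. Thus $R(t_i)\ge\epsilon\alpha^{2\lambda+5}C/2$, which suffices for large $C$. ∎

**Proof of Theorem 1.** The players draw the partition with public coins. In case (a), Alice simulates the home of $u^*$ and Bob simulates all other machines. In case (b), they split the machines as evenly as possible.

Call a share *private* if only the machines of its owner need it to form their input. In case (a), $\sigma_0$ is always private. In both cases, a share $\sigma_j$ with $j\ge1$ is private if the four vertices in layers $j-1$ and $j$ are on the owner's side. The odd values of $j$ involve disjoint sets of vertices. Apart from Alice in case (a), each player has at least a third of the machines. So a chain has no private share with probability at most $\rho$.

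If a chain has a private share, its other shares are drawn publicly, and the owner sets the private one to obtain the right parity. Otherwise the owner sends the input bit, and both players generate the shares. Either way the shares have the prescribed distribution, so the graph is independent of the partition. By Markov's inequality, with probability at least $19/20$ this step costs at most $40\rho m\le c_0m/2$ bits. If it would cost more, the players give up.

They now run the algorithm. A round costs $O(kB)$ bits in case (a) and $O(k^2B)$ bits in case (b). By Lemma 3 and $\delta\le1/2$, they can decide disjointness by telling each other whether some output exceeds $\frac32(4\lambda+6)$. The error is at most $1/3+1/20<2/5$. So the simulation uses $\Omega(m)$ bits. ∎

### 2.2 Lower Bounds for Undirected Graphs

**Theorem 2.** *On undirected graphs, a query of size $q$ requires*

*(a) $\Omega(q/(kB))$ rounds under RVP, for all $q$ above a constant;*

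*(b) $\Omega(\sqrt{nq}/(kB))$ rounds under some balanced partition, for $q\le n/k^2$.*

*Proof of (a).* This is a counting version of the argument in [11]. Take $q$ disjoint stars with $c$ vertices each, where $c>1+3/(\epsilon\alpha)$ is a constant. Put the remaining vertices on a cycle. A fair coin decides whether the center of a star is its first or its second vertex, and the first vertex is a target. A center has $R>3$ and a leaf has $R\le1$, so the answer reveals all the coins.

Each star avoids $M_1$ with probability at least $2^{-c}$, independently. So with probability $9/10$, the number $U$ of such stars is $\Omega(q)$. Fix all randomness except their coins. In $T$ rounds, $M_1$ can receive at most $2^{(B+1)kT}$ different transcripts. It is therefore correct on at most that many of the $2^U$ outcomes, which forces $T=\Omega(q/(kB))$. ∎

*Proof of (b).* Fix an integer $r>6/(\epsilon\alpha^2)$. Let $s$ be the largest integer with $w=rs+1\le\frac12\sqrt{n/q}$. We encode disjointness on $m=qs=\Theta(\sqrt{nq})$ coordinates, again with $s$ coordinates per target.

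Each target has $w$ *connectors*: $r$ for each of its coordinates, and one dummy that behaves like a coordinate with $X_e=1$ and $Y_e=0$. Each connector $z$ is adjacent to its own set $W_z$ of $w$ vertices. If $z$ belongs to coordinate $e$, then

- $z$ is adjacent to its target exactly when $X_e=1$;
- $W_z$ is a clique if $Y_e=0$, and an independent set otherwise.

The remaining vertices form a cycle.

If $X$ and $Y$ are disjoint, each target has the minimum degree in its component, so $R(t_i)\le1$ by Lemma 1. If $X_e=Y_e=1$, then $rw$ leaves each reach the target in two steps with probability $1/(w+1)$. This gives $R(t_i)\ge\epsilon\alpha^2r/2>3$.

There are at most $2qw\le n/k$ targets and connectors, and the sets $W_z$ contain at most $n/4$ vertices in total. So some balanced partition puts all targets and connectors on $M_1$, and all the sets $W_z$ elsewhere. Alice can then simulate $M_1$, and Bob the other machines, at $O(kB)$ bits per round. ∎

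### 2.3 A Lower Bound for Estimation without Communication

**Theorem 3.** *For all sufficiently large $k$ there is an $N=k^{\Theta(\log k)}$ with the following property. For $n\ge kN$, no zero-round algorithm for undirected graphs under RVP lets $M_1$ achieve (1) with $\Lambda\le N$ and probability $2/3$.*

We attach two vertices to many parallel tracks. Only the tracks of one vertex end in leaves, and $M_1$ cannot trace any track to its end.

**The Input Graph Distribution.** Let $b=\lfloor\sqrt k/4\rfloor$. Let $r=\Theta(\log k)$ be the largest even integer with $\epsilon\alpha(\alpha/2)^rb\ge10$, and let $N=\lfloor k^{r/4}/10\rfloor$.

There are $N$ gadgets, each with layers $1,\dots,r$. Each layer consists of two blocks of $b$ vertices. All gadgets share a layer $0$, whose two blocks are single vertices $t$ and $t'$. In each layer, a fair coin declares one block *active* and the other *passive*. Active blocks of consecutive layers are completely joined, and so are passive blocks.

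Each gadget also has $b$ groups of $b$ leaves. The $i$-th group is attached to the $i$-th vertex of the active block in layer $r$. For large $k$ this uses at most $kN-3$ vertices, and the rest form a cycle.

**Proof of Theorem 3.** Both $t$ and $t'$ have degree $Nb$. The component of the passive one has minimum degree at least $b$, so its value is at most $N$ by Lemma 1. A walk from the active one reaches a leaf in $r+1$ steps with probability at least $2^{-r}$. By Lemma 1 its value is at least $\epsilon\alpha^{r+1}2^{-r}Nb\ge10N$. So estimates satisfying (1) reveal which of the two is active.

Say that a gadget is *cut at $i$* if $M_1$ hosts no vertex of its layers $2i-1$ and $2i$. For each $i\le r/2$ this fails with probability at most $4b/k\le k^{-1/2}$, independently. So with probability at least $1-Nk^{-r/4}\ge9/10$, every gadget is cut somewhere.

Fix such a partition, and fix one cut in each gadget. Flip the coin of layer $0$ and, in a gadget cut at $i$, the coins of layers $1,\dots,2i-1$. This involution changes only edges between layers $2i-1$ and $2i$, which $M_1$ does not see. It also exchanges the roles of $t$ and $t'$. Hence $M_1$ succeeds with probability at most $1/10+(9/10)/2<2/3$. ∎

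## 3 Upper Bounds

### 3.1 An Almost Optimal Algorithm for Undirected Graphs

In this subsection and the next, the graph is undirected and the partition is random. We first turn the input of one machine into independent samples.

**Lemma 4.** *Let $J\ge1$ and $p=1/(kJ)$. A machine can generate $J$ subsets of its own vertices such that, over the partition and its coins, each vertex of $V$ lies in each subset independently with probability $p$. For each such subset $S$ and every $u\in V$, the machine knows $\Gamma(u)\cap S$.*

*Proof.* A vector of $J$ independent Bernoulli($p$) bits is nonzero with some probability $\rho\le1/k$. For each hosted vertex, with probability $k\rho$ the machine draws such a vector conditioned on being nonzero. In all other cases, including for vertices hosted elsewhere, the vector is zero. This gives the stated distribution. The last claim holds because $w\in\Gamma(u)$ exactly when $u\in\Gamma(w)$. ∎

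**The Guide.** Set

$$p=\frac1{k(L+1)},\qquad\eta=\frac1{2L(L+1)},\qquad K=\frac{C\log n}{p\eta^2}=\tilde O(k),$$

where $C$ is a large constant. Let $h_{-1}=0$, and for $0\le j\le L$ define

$$h_j(u)=\frac{K+\sum_{w\in\Gamma(u)}h_{j-1}(w)}{K+d(u)}.$$

**Lemma 5.** *We have $y_0\le2h_0$ and, for $0\le j\le L$,*

$$Ph_{j-1}\le h_j\le1\qquad\text{and}\qquad h_j\le K\sum_{i=0}^jy_i.$$

*Proof.* The first claim holds because $K/(K+d)\ge1/(2d)$ for $K,d\ge1$. Next, $h_j(u)$ is a weighted average of $1$ and $(Ph_{j-1})(u)$, which gives $Ph_{j-1}\le h_j\le1$ by induction. Finally, $h_j\le Ky_0+Ph_{j-1}$, so the last claim follows by induction from Lemma 1. ∎

Each machine draws samples $S_0,\dots,S_L$ by Lemma 4. It sets $\hat h_{-1}=0$ and computes, for every $u\in V$,

$$\hat h_j(u)=\min\left\{1,\ \frac{K+p^{-1}\sum_{w\in\Gamma(u)\cap S_j}\hat h_{j-1}(w)}{K+p^{-1}|\Gamma(u)\cap S_0|}\right\}.$$

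**Lemma 6.** *W.h.p., on every machine, $\hat h_j(u)$ is within a factor $e^{\pm1/L}$ of $h_j(u)$ for all $j$ and $u$.*

*Proof.* Let $a_w\in[0,1]$ be weights that are independent of a sample $S$. Apply (3) with $\mu=p(K+\sum_wa_w)$ and $\gamma=\eta/2$. It shows that w.h.p. $K+p^{-1}\sum_{w\in S}a_w$ is within a factor $e^{\pm\eta}$ of $K+\sum_wa_w$.

This applies to every denominator. It also applies to every numerator, since $\hat h_{j-1}$ is independent of $S_j$. Truncation at $1$ cannot increase the error, because $h_j\le1$. By induction, the error factor at level $j$ is $e^{\pm2(j+1)\eta}$. A union bound over machines, levels, and vertices finishes the proof. ∎

**Guided Walks.** For $1\le j\le L$ and $w\in\Gamma(u)$, define

$$Q_j(u,w)=\frac{\hat h_{j-1}(w)}{\sum_{v\in\Gamma(u)}\hat h_{j-1}(v)},$$

using the estimates held by the home of $u$. Let $Q_j^*$ be defined in the same way from the exact guide. It does not depend on the partition. On the event of Lemma 6, $Q_j$ is within a factor $e^{\pm2/L}$ of $Q_j^*$.

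A *guided walk* of length $\ell\le L$ from $t$ starts at $u_\ell=t$. For $j=\ell,\dots,1$, it draws $u_{j-1}$ from $Q_j(u_j,\cdot)$. Its weight is

$$W_\ell(t)=y_0(u_0)\prod_{j=1}^\ell\frac{P(u_j,u_{j-1})}{Q_j(u_j,u_{j-1})}.$$

A *trial* runs one walk of each length from each target, and yields

$$F(t)=\epsilon\,d(t)\sum_{\ell=0}^L\alpha^\ell W_\ell(t).$$

**Lemma 7.** *Fix a partition and estimates that satisfy Lemma 6. Then*

$$\mathbb EF(t)=\epsilon\sum_{\ell\le L}\alpha^\ell x_\ell(t)\qquad\text{and}\qquad0\le F(t)\le\frac{2e^2K}{\epsilon}R(t).$$

*Proof.* Summing over walks, the factors $Q_j$ cancel. So $\mathbb EW_\ell(t)=(P^\ell y_0)(t)=y_\ell(t)$, which gives the expectation.

By Lemma 5, for $w\in\Gamma(u)$,

$$\frac{P(u,w)}{Q_j^*(u,w)}=\frac{(Ph_{j-1})(u)}{h_{j-1}(w)}\le\frac{h_j(u)}{h_{j-1}(w)}.$$

The product along a walk therefore telescopes:

$$W_\ell(t)\le e^2\,y_0(u_0)\frac{h_\ell(t)}{h_0(u_0)}\le2e^2h_\ell(t)\le2e^2K\sum_{i\le\ell}y_i(t).$$

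Multiply by $\epsilon\,d(t)\alpha^\ell$, sum over $\ell$, and use $\sum_{\ell\ge i}\alpha^\ell=\alpha^i/\epsilon$. ∎

It remains to run enough trials without congestion. The danger is that walks from many targets meet at one vertex. Since we need independence only between trials, such walks may share their steps within a trial.

> **Algorithm 1.** Let $N=\Theta(K\log n)$ be a sufficiently large multiple of $k$.
>
> 1. Broadcast the query. Each machine computes its estimates $\hat h_j$.
> 2. Each machine acts as the proxy for $N/k$ trials. It stores the positions and weights of their walks.
> 3. For $\ell=0,\dots,L$ and $j=\ell,\dots,0$, advance the walks of length $\ell$ as follows. For each of its trials, a proxy sends one request for each *distinct* current position $u$ to the home of $u$. The home returns $d(u)$. If $j\ge1$, it also returns a fresh sample $w$ from $Q_j(u,\cdot)$ and the ratio $P(u,w)/Q_j(u,w)$. All walks of that trial at $u$ use this reply.
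> 4. Compute the average of $F(t_i)$ over the $N$ trials, for every $i$, by Lemma 2(c).

Each walk on its own has the required distribution. Given the partition and the estimates, different trials are independent. All ratios lie between $n^{-O(1)}$ and $n^{O(1)}$, so sending numbers with $O(\log n)$ bits changes the output by only $o(1)$.

**Lemma 8.** *W.h.p., in every iteration of Step 3, each machine sends and receives $\tilde O(q+k)$ words.*

*Proof.* A proxy makes at most $qN/k=\tilde O(q)$ requests. We must bound the number of requests that a machine receives.

Fix $\ell$ and $j$. Let $\mu_i(u)$ be the probability that $u_j=u$ for a walk of length $\ell$ from $t_i$ that uses the exact transitions $Q^*$. Put $\mu(u)=\min\{1,\sum_i\mu_i(u)\}$. These numbers lie in $[0,1]$, sum to at most $q$, and do not depend on the partition. By (3), w.h.p. their sum over the vertices of any one machine is $O(q/k+\log n)$.

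Condition on a partition and estimates for which this bound and Lemma 6 both hold. Every walk is at most $e^2$ times as likely under $Q$ as under $Q^*$. So a trial requests $u$ with probability at most $e^2\mu(u)$. The numbers of requests that different trials make to one machine are thus independent, lie in $[0,q]$, and have mean $O(q/k+\log n)$. By (3), w.h.p. their total is

$$O\big(N(q/k+\log n)+q\log n\big)=\tilde O(q+k).\qquad∎$$

By Lemma 7 and (3), w.h.p. each average in Step 4 is within $\delta R(t_i)/2$ of its expectation. That expectation is $(1-o(1))R(t_i)$. Step 3 has $O(L^2)$ iterations, so Lemmas 2 and 8 give our main theorem.

**Theorem 4.** *On undirected graphs under RVP, Algorithm 1 answers a query of size $q$ w.h.p. in $\tilde O(q/k)$ rounds.*

### 3.2 An Algorithm without Communication

We describe the computation of one machine. It first estimates degrees, then builds random versions of $P$, and finally runs the power method on them.

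**Parameters.** Let $I=\Theta(\log n)$ be a sufficiently large number of repetitions. Use Lemma 4 with $J=1+2LI$ and $p=1/(kJ)$. For a large constant $C$, set

$$\eta=\frac{\delta}{8L},\qquad D=\frac{CL^2\log n}{p^2},\qquad r=\left\lceil\frac1\epsilon\ln\frac{32D}{\epsilon\delta}\right\rceil.$$

Note that $\log(1/p)$, $\log D$, and $r$ are all $O(\log(k\log n))$.

**Degrees.** Using one sample $S$, put $\tilde d(u)=|\Gamma(u)\cap S|/p$. By (3), w.h.p. $|\tilde d(u)-d(u)|\le\eta\max\{d(u),D\}$ for all $u$. From now on we condition on such an $S$.

Let $H=\{u:\tilde d(u)\ge2D\}$. Vertices in $H$ have degree at least $D$, and all others have degree at most $4D$. For $u\in H$, the estimate $\hat d(u)=\tilde d(u)/(1-\eta)$ satisfies

$$\frac{1-2\eta}{d(u)}\le\frac1{\hat d(u)}\le\frac1{d(u)}.$$

For $0\le j<L$, define a matrix $\bar P_j\le P$ as follows. It is zero on non-edges, and for $v\in\Gamma(u)$,

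$$\bar P_j(u,v)=\begin{cases}1/\hat d(u)&\text{if }u\in H,\\ 1/d(u)&\text{if }u\notin H\text{ and }j<r,\\ 0&\text{otherwise.}\end{cases}$$

Let $\bar x_\ell=\mathbf 1\bar P_0\cdots\bar P_{\ell-1}$ and $\bar R=\epsilon\sum_{\ell\le L}\alpha^\ell\bar x_\ell$.

**Lemma 9.** *We have $(1-\delta/2)R\le\bar R\le R$.*

*Proof.* The upper bound follows from $\bar P_j\le P$. For the lower bound, write $x_\ell(t)$ as a sum over walks $u_0,\dots,u_\ell=t$. A walk is dropped if $u_j\notin H$ for some $r\le j<\ell$. By Lemma 1, $x_j(u)\le4D$ for $u\notin H$. So the dropped walks of length $\ell$ have total weight at most

$$\sum_{j=r}^{\ell-1}\sum_{u\notin H}x_j(u)P^{\ell-j}(u,t)\le4D\sum_{j=r}^{\ell-1}x_{\ell-j}(t).$$

Their contribution to $R(t)$ is therefore at most $4D\alpha^rR(t)/\epsilon\le\delta R(t)/8$. Every other walk of length at most $L$ keeps a fraction at least $(1-2\eta)^L\ge1-\delta/4$ of its weight. Longer walks contribute $o(R(t))$. ∎

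**One Repetition.** Take fresh samples $S_j$ and $S_j'$ for $0\le j<L$. Put $\zeta_j(u)=1-\mathbb 1[u\in S_j]/p$, and define $\zeta_j'$ in the same way from $S_j'$. These variables are independent, with mean $0$ and variance at most $1/p$. Define

$$\hat P_j(u,v)=\begin{cases}\bar P_j(u,v)\,\big(1-\zeta_j(u)\zeta_j'(v)\big)&\text{if }u\in H,\\ \bar P_j(u,v)\,\big(1-\zeta_j(u)\big)&\text{if }u\notin H.\end{cases}$$

The machine knows every entry of $\hat P_j$. In the first case, the entry vanishes unless the machine hosts $u$ or $v$, and then it knows whether they are adjacent. In the second case, the entry vanishes unless the machine hosts $u$.

The machine computes $\hat x_\ell=\mathbf 1\hat P_0\cdots\hat P_{\ell-1}$ for $\ell\le L$. The matrices $\hat P_j$ are independent with means $\bar P_j$, so $\mathbb E\hat x_\ell=\bar x_\ell$.

**Lemma 10.** *For all $\ell\le L$ and $t\in V$, we have $\operatorname{Var}\hat x_\ell(t)\le\nu\,x_\ell(t)$, where $\nu=4eD(1+1/p)^r$.*

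*Proof.* Define $\nu_0=0$ and

$$\nu_{j+1}=\nu_j+(4D+\nu_j)\left(\frac1L+\frac{\mathbb 1[j<r]}p\right).$$

Then $4D+\nu_L\le4D(1+1/L)^L(1+1/p)^r\le\nu$. We prove by induction on $\ell$ that $\operatorname{Var}\hat x_\ell(t)\le\nu_\ell x_\ell(t)$ for all $t$. The case $\ell=0$ is trivial.

Fix $\ell\ge1$ and $t$. For $j\le\ell$, let $c_j=\bar P_j\cdots\bar P_{\ell-1}e_t$, where $e_t$ is the indicator column vector of $t$. Its entries lie in $[0,1]$, and $x_jc_j\le x_\ell(t)$. The sequence $Z_j=\hat x_jc_j$ is a martingale from $Z_0=\bar x_\ell(t)$ to $Z_\ell=\hat x_\ell(t)$. Its increments are given by

$$Z_j-Z_{j+1}=\sum_{u\in H}\sum_v\hat x_j(u)\bar P_j(u,v)c_{j+1}(v)\,\zeta_j(u)\zeta_j'(v)+\sum_{u\notin H}\hat x_j(u)c_j(u)\,\zeta_j(u).$$

The noise factors $\zeta_j(u)\zeta_j'(v)$ for $u\in H$ and $\zeta_j(u)$ for $u\notin H$ are pairwise orthogonal, and they are independent of $\hat x_j$. Also, $\bar P_j(u,v)c_{j+1}(v)\le1/d(u)$, and $c_j(u)=0$ when $u\notin H$ and $r\le j<\ell$. Hence

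$$\mathbb E(Z_{j+1}-Z_j)^2\le\frac1{p^2}\sum_{u\in H}\mathbb E[\hat x_j(u)^2]\frac{c_j(u)}{d(u)}+\frac{\mathbb 1[j<r]}p\sum_{u\notin H}\mathbb E[\hat x_j(u)^2]\,c_j(u).$$

By Lemma 1 and the induction hypothesis,

$$\mathbb E[\hat x_j(u)^2]\le x_j(u)^2+\nu_jx_j(u)\le(d(u)+\nu_j)\,x_j(u).$$

For $u\in H$ we have $d(u)\ge D\ge L/p^2$, so $(d(u)+\nu_j)/(p^2d(u))\le(D+\nu_j)/L$. For $u\notin H$ we have $d(u)+\nu_j\le4D+\nu_j$. Therefore

$$\mathbb E(Z_{j+1}-Z_j)^2\le(\nu_{j+1}-\nu_j)\,x_jc_j\le(\nu_{j+1}-\nu_j)\,x_\ell(t).$$

Summing over $j<\ell$ completes the induction. ∎

One repetition returns $\epsilon\sum_{\ell\le L}\alpha^\ell\hat x_\ell(t)$, which has mean $\bar R(t)$. By the triangle inequality, Lemma 10, and Cauchy–Schwarz, its standard deviation is at most

$$\epsilon\sum_{\ell\le L}\alpha^\ell\sqrt{\nu x_\ell(t)}\le\sqrt{\nu R(t)}.$$

Let $\hat R(t)$ be the median of the $I$ independent repetitions. By Chebyshev's inequality and (3), w.h.p.

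$$|\hat R(t)-\bar R(t)|\le2\sqrt{\nu R(t)}\le\frac\delta2R(t)+\frac{2\nu}\delta.$$

Lemma 9 and a union bound over vertices and machines now give (1) with $\Lambda=2\nu/\delta$.

**Theorem 5.** *On undirected graphs under RVP, w.h.p. every machine computes in zero rounds a vector satisfying (1) with $\Lambda=2^{O(\log^2(k\log n))}$.*

For $k\ge\log n$ this bound is $k^{O(\log k)}$. For $k\le2^{c\sqrt{\log n}}$ with $c$ small, Theorem 3 applies. So between these limits the optimal $\Lambda$ is $k^{\Theta(\log k)}$.

### 3.3 An Almost Optimal Algorithm for Arbitrary Partitions

We now allow a directed graph and any partition, and use only out-edges. Broadcast the query, and let $s=\lceil\sqrt{n/q}\,\rceil$.

**Backward Phase.** For every target $t$ and every power of two $\theta\in[1/s,2]$, run the following process for $j=0,\dots,L$:

$$v_0=e_t,\qquad a_j=\theta\lfloor v_j/\theta\rfloor,\qquad v_{j+1}=\alpha Pa_j.$$

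Rounding is entrywise. The nonzero entries of $a_j$ are broadcast, after which the home of $u$ can compute $v_{j+1}(u)$. Before each broadcast, the machines count these entries by Lemma 2(c). They abandon a run if its cumulative count would exceed $s$. By Lemma 2, all runs together take $\tilde O(qs/k)$ rounds.

The entries of $v_j$ are at most $\alpha^j$, so $a_L=0$. The residual $b=\sum_{j\le L}(v_j-a_j)$ has entries in $[0,(L+1)\theta]$. Equation (2) gives $Ra_j=\epsilon\|a_j\|_1+Rv_{j+1}$, and summing over $j$ yields

$$R(t)=\epsilon\sum_{j\le L}\|a_j\|_1+Rb.\tag{4}$$

Thus a run has at most $R(t)/(\epsilon\theta)$ nonzero entries in total. It is not abandoned if $\theta\ge R(t)/(\epsilon s)$, nor if $\theta=2$. For each target, keep the surviving run with the smallest $\theta$. Since $R(t)\ge\epsilon$, this run has $\theta\le2R(t)/(\epsilon s)$.

**Forward Phase.** The first term of (4) is known to all machines. The second is the expectation of $n\,b(u)$ for $u$ drawn from $\pi$. This variable has mean at most $R(t)$, and it is bounded by $\tilde O(n/s)\cdot R(t)$. By (3), $\tilde O(n/s)$ independent samples estimate the second term to within $\delta R(t)/2$ w.h.p., for all targets at once.

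To draw the samples, run walks from uniformly random vertices, stopping with probability $\epsilon$ before each step. Broadcast all positions after every step. W.h.p. the walks end within $O(\log n)$ steps. Each machine then sums $b$ over the endpoints it hosts, separately for each target, and Lemma 2(c) combines the sums. This phase takes $\tilde O((n/s+q)/k)$ rounds.

Since $qs$, $n/s$, and $q$ are all $O(\sqrt{nq})$, we obtain the following.

**Theorem 6.** *On directed or undirected graphs, under any partition, a query of size $q$ can be answered w.h.p. in $\tilde O(\sqrt{nq}/k)$ rounds.*

## 4 Conclusions

For undirected graphs under a random partition, the cost of a PageRank query is the cost of delivering its answer, up to polylogarithmic factors. Sufficiently large values need no communication at all. For directed graphs, or under a worst-case partition, even one value requires $\Omega(\sqrt n)$ bits.

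Two gaps in the dependence on $k$ remain. First, our bounds for directed graphs with known in-edges differ by a factor of $k$. Second, Theorem 2(a) uses the fact that one machine reports all the answers. If the answers may be scattered over the machines, Theorem 4 and [11] give $\tilde O(\min\{q/k,\,n/k^2\})$ rounds on undirected graphs, and we do not know whether this is optimal for large $k$.

## References

[1] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, and S.-H. Teng. Local computation of PageRank contributions. WAW 2007.

[2] C. Bertram and M. V. Jensen. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843, 2026.

[3] C. Borgs, M. Brautbar, J. Chayes, and S.-H. Teng. Multi-scale matrix sampling and sublinear-time PageRank computation. arXiv:1202.2771, 2012.

[4] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. STOC 2008.

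[5] F. Henning, R. van der Hofstad, and N. Litvak. Power-law hypothesis for PageRank on undirected graphs. arXiv:2407.13730, 2024.

[6] J. Kallaugher, M. Kapralov, and E. Price. Simulating random walks in random streams. SODA 2022.

[7] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5(4), 1992.

[8] H. Klauck, D. Nanongkai, G. Pandurangan, and P. Robinson. Distributed computation of large-scale graph problems. SODA 2015.

[9] J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. COLT 2018.

[10] P. Lofgren, S. Banerjee, and A. Goel. Personalized PageRank estimation and search: A bidirectional approach. WSDM 2016.

[11] G. Pandurangan, P. Robinson, and M. Scquizzato. On the distributed complexity of large-scale graph computations. arXiv:1602.08481.

[12] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106(2), 1992.

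[13] H. Wang. Revisiting local PageRank estimation on undirected graphs: Simple and optimal. KDD 2024.

[14] H. Wang, Z. Wei, J.-R. Wen, and M. Yang. Revisiting local computation of PageRank: Simple and optimal. STOC 2024.
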